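# Multidirectional mean value inequalities and Hamilton–Jacobi equations with dentable Hamiltonians on arbitrary Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We prove comparison, existence and uniqueness of bounded uniformly continuous viscosity solutions of first order Hamilton–Jacobi equations on an arbitrary Banach space. Solutions are tested by convex and concave cones, and on Asplund spaces they are those of Crandall and Lions. Besides standard boundedness and uniform continuity conditions, the Hamiltonian is assumed to be weak\* dentable in the gradient variable. This assumption allows continuous functions of finitely many weak\* lower semicontinuous convex Hamiltonians. It is automatic on Asplund spaces, and it cannot be omitted on any other space. The proofs rest on mean value inequalities in which subgradients are replaced by sets on which the Hamiltonian is almost constant.

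**Keywords** Directional derivatives · Multidirectional mean value inequalities · Viscosity solutions · Dentable functions · Asplund spaces

**Mathematics Subject Classification** 49J52 · 49L25 · 35R15 · 46B22

## 1 Introduction

A nonsmooth function can be studied through its directional derivatives or through its subgradients. The multidirectional mean value inequality of Clarke and Ledyaev [5], extended to Banach spaces by Aussel et al. [2], connects the two descriptions. Correa, Gajardo and Thibault [6] used it to prove, for lower semicontinuous (lsc) functions, the inequality

$$d^{\uparrow}f(\bar x;\bar v)\le \limsup_{x\to_f\bar x}\ \inf_{v\to\bar v} d^-f(x;v) \tag{1}$$

between the Rockafellar derivative and the upper epi-limit of the Dini derivatives. This is the functional form of Treiman's theorem [18]. The Dini version of the mean value inequality in [6], and hence (1), holds on every Banach space. The version with Fréchet subgradients requires an Asplund space.

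The same restriction affects one of the first applications of these inequalities, namely the equations

$$u+H(x,Du)=0\qquad\text{and}\qquad \partial_tu+H(x,D_xu)=0. \tag{2}$$

Subbotin [17] defined their solutions by Dini derivatives, and Crandall and Lions [7] by subgradients. The two approaches are linked in Hilbert space in [5]. Uniqueness was proved in [7] on spaces with the Radon–Nikodým property and a differentiable substitute for the norm, and by Deville et al. [8] on spaces with a smooth bump function. Borwein and Zhu [3] allowed weaker smoothness of the space in exchange for stronger continuity of $H(x,\cdot)$. The metric theories [1,11] need no smoothness, but their Hamiltonians depend on the gradient only through its norm. On $L^1$, $L^\infty$ or $C[0,1]$, these results do not cover general nonconvex Hamiltonians even of the form

$$H(x,p)=\Theta(\|T_1^*p\|,\dots,\|T_n^*p\|)-\ell(x), \tag{3}$$

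where the $T_i$ are bounded operators, $\Theta$ is continuous, and $\ell$ is bounded and uniformly continuous.

Our purpose is to remove all assumptions on the space. We replace a subgradient by a weak\* compact convex set $K$ such that $f(x+h)\ge f(x)+\min_{p\in K}\langle p,h\rangle$ for small $h$. Outside Asplund spaces such sets cannot always be chosen with small diameter. For uniqueness, however, it suffices that $H(x,\cdot)$ be almost constant on them. We show that this can be arranged whenever $H(x,\cdot)$ is weak\* dentable. Under this condition and the continuity assumptions of Sect. 4, both equations (2) are uniquely solvable on every Banach space. This includes all Hamiltonians (3).

Several ingredients have a history. The sets $K$ are relatives of convexificators [14]. Weak\* slices were used to characterize Asplund spaces by Namioka and Phelps [15], and dentable maps are studied by García-Lirola and Raja [12]. Doubling of variables and Perron's method are taken from [7] and [13]. The main new step is Theorem 1.

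Section 2 contains the definitions, and Sect. 3 the mean value inequalities. Comparison and existence are proved in Sect. 4. In Sect. 5 we extend Subbotin's characterization to all Banach spaces for games with separated dynamics, and we show that dentability can be omitted only on Asplund spaces.

## 2 Preliminaries

In what follows $X$ is a real Banach space and $B^*$ is the closed unit ball of $X^*$. Open and closed balls of $X$ are written $B(x,r)$ and $B[x,r]$, and $\mathrm d_E$ is the distance to a set $E$. For $f:X\to\mathbb R\cup\{+\infty\}$ finite at $x$, we put
$$B_f(x,\varepsilon)=\{z\in B(x,\varepsilon):|f(z)-f(x)|<\varepsilon\}.$$
The notation $z\to_fx$ means $z\to x$ and $f(z)\to f(x)$.

Let $\mathcal K$ be the family of nonempty weak\* compact convex subsets of $X^*$. For a nonempty bounded set $K\subset X^*$, put

$$m_K(h)=\inf_{p\in K}\langle p,h\rangle,\qquad \sigma_K(h)=\sup_{p\in K}\langle p,h\rangle .$$

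By the Hahn–Banach theorem, every positively homogeneous superadditive function $\mu$ with $|\mu|\le R\|\cdot\|$ equals $m_K$ for a unique $K\in\mathcal K$. For $K,L\in\mathcal K$, one has $L\subset K$ if and only if $m_L\ge m_K$. Also $m_{K+\varepsilon B^*}=m_K-\varepsilon\|\cdot\|$.

**Definition 1** Let $f$ be finite at $x$. A set $K\in\mathcal K$ is a *lower support* of $f$ at $x$ if
$$f(x+h)\ge f(x)+m_K(h)\quad\text{for all } h \text{ near } 0.$$
It is an *upper support* if $f(x+h)\le f(x)+\sigma_K(h)$ for all $h$ near $0$.

We shall use two elementary properties.

**(S1)** A lower support $K$ and an upper support $L$ at the same point intersect. Indeed $m_K\le\sigma_L$, so they cannot be strictly separated.

A *slice* of $C\subset X^*$ is a nonempty set of the form $\{p\in C:\langle p,h\rangle<b\}$ with $h\in X$ and $b\in\mathbb R$.

**(S2)** If $C$ is nonempty and bounded and $L$ is a lower support of $m_C$ at $x$, then $L+\delta B^*$ contains a slice of $C$ for every $\delta>0$. Indeed, let the support inequality hold for $\|h\|\le r$. If $q\in C$ and $\langle q,x\rangle<m_C(x)+r\delta$, then for $\|h\|=r$,
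$$\langle q,h\rangle\ge m_C(x+h)-m_C(x)-r\delta\ge m_{L+\delta B^*}(h).$$

**Definition 2** A family $\mathcal S$ of subsets of $X^*$ is a *slicing family* if it contains all subsets of its members and every $C\in\mathcal K$ has a slice in $\mathcal S$.

A function $G:X^*\to\mathbb R$ is *(weak\*) dentable* if it is norm uniformly continuous on bounded sets and, for each $\varepsilon>0$, the sets on which its oscillation is at most $\varepsilon$ form a slicing family.

The space $X$ is Asplund if its separable subspaces have separable duals. It is classical that this holds if and only if every $C\in\mathcal K$ has slices of arbitrarily small diameter (see [15,16]).

**Definition 3** Let $f$ be lsc and finite at $x$. Its lower Dini derivative in the direction of a nonempty bounded convex set $E\subset X$ (compare [4,5]) is
$$d^-f(x;E)=\sup_{\delta>0}\ \inf\{t^{-1}[f(x+tv)-f(x)]:0<t<\delta,\ \mathrm d_E(v)<\delta\}.$$
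Its Rockafellar derivative is
$$d^\uparrow f(x;\bar v)=\sup_{\delta>0}\ \limsup_{z\to_fx,\ t\to0^+}\ \inf_{v\in B[\bar v,\delta]}t^{-1}[f(z+tv)-f(z)].$$

Ekeland's principle [9] is used in the following form. Let $F$ be lsc and bounded below on a complete metric space with metric $d$, and let $F(q)<+\infty$. Then there is $q_0$ with $F(q_0)+d(q,q_0)\le F(q)$ which minimizes $F+d(\cdot,q_0)$. We call $q$ the starting point.

## 3 General mean value inequalities

In this section $X$ is arbitrary, $f:X\to\mathbb R\cup\{+\infty\}$ is lsc, and $\mathcal S$ is a slicing family. Our first result says that any lower support can be refined, at a nearby point, to a member of $\mathcal S$.

**Theorem 1** *Let $K$ be a lower support of $f$ at $x$ and let $\varepsilon>0$. Then there exist $z\in B_f(x,\varepsilon)$ and a lower support $L$ of $f$ at $z$ such that*
$$L\subset K+\varepsilon B^*\qquad\text{and}\qquad L\in\mathcal S .$$

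The proof uses three lemmas.

**Lemma 1** *Let $f(z)$ be finite, $K\in\mathcal K$, $\rho\in\mathbb R$, and let $E\subset X$ be nonempty and convex. Suppose that, for some $r>0$,*
$$f(z+w)-f(z)\ge m_K(w-sv)+s\rho\qquad\forall\,w\in B[0,r],\ s\in[0,r],\ v\in E. \tag{4}$$
*Then for each $\rho'<\rho$ there is a lower support $L\subset K$ of $f$ at $z$ with $m_L\ge\rho'$ on $E$.*

*Proof* Let $K\subset RB^*$ and put
$$\mu(w)=\sup\{m_K(w-sv)+s\rho':s\ge0,\ v\in E\}.$$
Taking $w=0$ in (4) gives $m_K(-v)\le-\rho$ on $E$. Therefore
$$m_K(w-sv)+s\rho'\le R\|w\|-s(\rho-\rho').$$
Also $\mu\ge m_K\ge-R\|\cdot\|$. Hence $|\mu|\le R\|\cdot\|$, and the supremum may be restricted to $s\le 2R\|w\|/(\rho-\rho')$. By (4), $f(z+w)-f(z)\ge\mu(w)$ for small $w$.

The function $\mu$ is positively homogeneous, and it is superadditive because $E$ is convex. Thus $\mu=m_L$ with $L\in\mathcal K$ and $L\subset K$. The choice $s=1$ gives $\mu(v)\ge\rho'$ for $v\in E$. ∎

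**Lemma 2** *Let $K$ be a lower support of $f$ at $x$ and let $\varepsilon>0$.*

(a) *For all $h\in X$, $b\in\mathbb R$ and $\beta>0$, there exist $z\in B_f(x,\varepsilon)$ and a lower support $L\subset K+\varepsilon B^*$ of $f$ at $z$ such that*
$$\sigma_L(h)\le b+\beta\qquad\text{or}\qquad m_L(h)\ge b-\beta .$$

(b) *There is $\theta>0$, independent of $h,b,\beta$, such that the first alternative can be obtained whenever $\|h\|\le\theta$, $|b|\le\theta$ and $f(x+h)-f(x)<b$.*

*Proof* Let the support inequality hold on $B[x,r]$. Put $K'=K+\frac\varepsilon2B^*$ and choose $R$ with $K'\subset RB^*$. Assertion (a) is unchanged when $(h,b,\beta)$ is multiplied by a positive number. So in both cases we may assume $\|h\|,|b|\le\theta$, with $\theta\le r$ to be fixed.

On $B[x,r]\times[0,1]$ define
$$F(z,t)=f(z)-m_{K'}(z-x-th)-tb .$$
Then
$$F(z,t)\ge f(x)+\tfrac\varepsilon2\|z-x\|-t(R+1)\theta. \tag{5}$$
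Apply Ekeland's principle with the norm $(w,s)\mapsto\frac\varepsilon2\|w-sh\|+\frac\beta2|s|$. Start from $(x,0)$ in case (a) and from $(x+h,1)$ in case (b). The resulting point $(z,t)$ satisfies $F(z,t)\le f(x)$. In case (b) this inequality is strict, so $t>0$ by (5). In both cases
$$\|z-x\|\le 2(R+1)\theta/\varepsilon,\qquad |f(z)-f(x)|\le R\|z-x\|+(R+1)\theta .$$
Fix $\theta$ so small that these bounds imply $z\in B(x,r)\cap B_f(x,\varepsilon)$.

By minimality and the superadditivity of $m_{K'}$,
$$f(z+w)-f(z)\ge m_{K+\varepsilon B^*}(w-sh)+sb-\tfrac\beta2|s|$$
whenever $w$ is small and $t+s\in[0,1]$. If $t>0$, Lemma 1 with $E=\{-h\}$ and $\rho=-b-\beta/2$ gives the first alternative. If $t=0$, Lemma 1 with $E=\{h\}$ and $\rho=b-\beta/2$ gives the second. ∎

Call $(z,L)$ a *pair* if $L$ is a lower support of $f$ at $z$. A family $\mathcal A$ of pairs is *open* if for each $(z,L)\in\mathcal A$ there is $\eta>0$ such that $\mathcal A$ contains every pair $(z',L')$ with $z'\in B_f(z,\eta)$ and $L'\subset L+\eta B^*$.

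**Lemma 3** *Let $\mathcal A$ be a nonempty open family of pairs whose sets all lie in some $D\in\mathcal K$. Then*
$$\mu(h):=\inf\{\sigma_L(h):(z,L)\in\mathcal A\}$$
*equals $m_C(h)$ for some $C\in\mathcal K$ with $C\subset D$. Moreover, $C$ is a lower support of $f$ at $z$ for every $(z,L)\in\mathcal A$.*

*Proof* The function $\mu$ is positively homogeneous and $m_D\le\mu\le\sigma_D$. Suppose that it is not superadditive. Then there are $h_1,h_2\in X$, $\beta>0$ and $(z,L)\in\mathcal A$ with
$$\sigma_L(h_1+h_2)<\mu(h_1)+\mu(h_2)-4\beta .$$
Take $\eta$ as in the definition of openness, with $\eta\|h_1+h_2\|<\beta$. Apply Lemma 2(a) at $(z,L)$ with $\varepsilon=\eta$, $h=h_1$ and $b=\mu(h_1)-2\beta$. It gives $(z',L')\in\mathcal A$ with $L'\subset L+\eta B^*$.

The first alternative is excluded by the definition of $\mu(h_1)$. Hence $m_{L'}(h_1)\ge\mu(h_1)-3\beta$, and
$$\sigma_{L'}(h_2)\le\sigma_{L'}(h_1+h_2)-m_{L'}(h_1)<\mu(h_2).$$
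This contradicts the definition of $\mu(h_2)$. So $\mu=m_C$ with $C\subset D$.

Now fix $(z,L)\in\mathcal A$ and a corresponding $\eta$. Let $\theta$ be given by Lemma 2(b) at $(z,L)$ with $\varepsilon=\eta$. Suppose that
$$\|h\|\le\theta,\qquad|\mu(h)|<\theta,\qquad f(z+h)-f(z)<\mu(h).$$
Choose $b\in[-\theta,\theta]$ and $\beta>0$ with $f(z+h)-f(z)<b<b+\beta<\mu(h)$. Lemma 2(b) gives $(z',L')\in\mathcal A$ with $\sigma_{L'}(h)<\mu(h)$, which is impossible. Thus $f(z+h)-f(z)\ge m_C(h)$ for all small $h$. ∎

*Proof (Theorem 1)* Let $\mathcal A$ consist of the pairs $(z,L)$ with $z\in B_f(x,\varepsilon)$ and $L\subset K+\varepsilon'B^*$ for some $\varepsilon'\in\,]0,\varepsilon[$. This family is open and contains $(x,K)$. Let $C\subset D:=K+\varepsilon B^*$ be the set given by Lemma 3.

Choose a slice $S=\{p\in C:\langle p,h\rangle<b\}$ in $\mathcal S$, and $b'$ with $m_C(h)<b'<b$. The family
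$$\mathcal A'=\{(z,L)\in\mathcal A:\sigma_L(h)<b'\}$$
is open, and it is nonempty by the formula for $m_C(h)$. Apply Lemma 3 to $\mathcal A'$ and $D'=\{p\in D:\langle p,h\rangle\le b'\}$. We obtain a set $C'\subset D'$ which is a lower support of $f$ at some $z\in B_f(x,\varepsilon)$.

Since $\mathcal A'\subset\mathcal A$, we have $m_{C'}\ge m_C$. Hence $C'\subset C\cap D'\subset S$, and $C'$ is the required support. ∎

We can now give a multidirectional inequality in dual form on any Banach space. As in [2,6], put $r_C(f)=\sup_{\delta>0}\inf\{f(y):\mathrm d_C(y)<\delta\}$.

**Theorem 2** *Let $f(a)$ be finite, let $E\subset X$ be nonempty, bounded and convex, and put $D=a+[0,1]E$. Assume that $r_D(f)>-\infty$, and let $\rho<r_{a+E}(f)-f(a)$ be real. Then for every $\varepsilon>0$ there exist $z$ and a lower support $K\in\mathcal S$ of $f$ at $z$ such that*
$$\mathrm d_D(z)<\varepsilon,\qquad f(z)<f(a)+|\rho|+\varepsilon,\qquad \langle p,v\rangle>\rho\quad\forall\,p\in K,\ v\in E .$$

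*Proof* Choose $0<\beta<\varepsilon/3$ and $0<\delta<\varepsilon$ such that $f$ is bounded below on $Q=\{\mathrm d_D\le\delta\}$ and $f>f(a)+\rho+3\beta$ on $\{\mathrm d_{a+E}\le\delta\}$. On $Q\times[0,1]$ put
$$F(z,t)=f(z)+k\,\mathrm d_{a+tE}(z)-t(\rho+3\beta).$$
For $k$ large, the inequality $F(z,t)\le f(a)$ forces $\mathrm d_{a+tE}(z)<\delta$. It then also forces $z\in\operatorname{int}Q$, $t<1$ and $f(z)\le f(a)+|\rho|+3\beta$.

Take $\eta>0$ with $\eta(1+\|v\|)\le\beta$ on $E$. Apply Ekeland's principle from $(a,0)$ with the norm $\eta(\|w\|+|s|)$, and let $(z,t)$ be the resulting point. By convexity,
$$\mathrm d_{a+(t+s)E}(z+w)\le \mathrm d_{a+tE}(z)+\|w-sv\|\qquad (s\ge0,\ v\in E).$$
Hence, for small $w$, small $s\ge0$ and all $v\in E$,
$$f(z+w)-f(z)\ge-(k+\eta)\|w-sv\|+s(\rho+2\beta).$$
Lemma 1 gives a lower support $L$ at $z$ with $m_L\ge\rho+\beta$ on $E$. Since $E$ is bounded, it remains to apply Theorem 1 to $L$ with a sufficiently small radius. ∎

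This gives an equality that accompanies (1), in the spirit of [18].

**Corollary 1** *Let $f(\bar x)$ be finite and $\bar v\in X$. Then*
$$d^\uparrow f(\bar x;\bar v)=\sup_{\delta>0}\ \limsup_{x\to_f\bar x}\ \sup_K\ \inf_{v\in B[\bar v,\delta]}m_K(v),$$
*where $K$ ranges over the lower supports of $f$ at $x$ that belong to $\mathcal S$.*

*Proof* If $K$ is a lower support at $x$, then $t^{-1}[f(x+tv)-f(x)]\ge m_K(v)$ on $B[\bar v,\delta]$ for small $t$. This gives the inequality $\ge$.

Let $\alpha<\alpha'<d^\uparrow f(\bar x;\bar v)$. There are $\delta>0$, $x_n\to_f\bar x$ and $t_n\to0^+$ such that $f(x_n+t_nv)\ge f(x_n)+t_n\alpha'$ on $B[\bar v,2\delta]$. For large $n$, apply Theorem 2 with $a=x_n$, $E=t_nB[\bar v,\delta]$, $\rho=t_n\alpha$ and $\varepsilon=1/n$. We obtain lower supports $K_n\in\mathcal S$ at points $z_n$, with $m_{K_n}\ge\alpha$ on $B[\bar v,\delta]$. Lower semicontinuity gives $z_n\to_f\bar x$. ∎

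The comparison theorem needs a single member of $\mathcal S$ that serves two functions at once.

**Proposition 1** *Let $f_1,f_2$ be lsc and finite at $x_0,y_0$ respectively, and put $\Phi(x,y)=f_1(x)+f_2(y)$. Suppose that $k,\eta>0$ and that, near $(x_0,y_0)$,*
$$\Phi(x,y)\ge\Phi(x_0,y_0)-k\|(x-y)-(x_0-y_0)\|-\eta\|y-y_0\|. \tag{6}$$
*Then there are $x_1\in B(x_0,\eta)$, $y_1\in B(y_0,\eta)$ and $K\in\mathcal K\cap\mathcal S$ such that:*

(i) *$\Phi(x_1,y_1)<\Phi(x_0,y_0)+\eta$ and $K\subset(k+\eta)B^*$;*

(ii) *$K+3\eta B^*$ is a lower support of $f_1$ at $x_1$, and $-K+3\eta B^*$ is a lower support of $f_2$ at $y_1$.*

*Proof* After translations, assume that $x_0=y_0=0$, that $\Phi(0,0)=0$, and that (6) holds on $Q=B[0,r]^2$ with $r<\eta$. Let $g$ be the lsc envelope of
$$z\mapsto\inf\{\Phi(x,y)+2\eta\|y\|:(x,y)\in Q,\ x-y=z\}.$$
Then $g\ge-k\|\cdot\|$ and $g(0)=0$, so $kB^*$ is a lower support of $g$ at $0$.

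Let $0<\varepsilon<\eta$. Theorem 1 gives $z_1\in B_g(0,\varepsilon)$ and a lower support $K\in\mathcal S$ of $g$ at $z_1$ with $K\subset(k+\varepsilon)B^*$. Let its support inequality hold on $B[z_1,\delta]$, where $0<\delta<\varepsilon$.

On $Q'=\{(x,y)\in Q:\|x-y-z_1\|\le\delta\}$, the function
$$F(x,y)=\Phi(x,y)+2\eta\|y\|-m_K(x-y-z_1)$$
has infimum $g(z_1)<\varepsilon$. By the definition of $g$, it has a minimizing sequence along which $x-y\to z_1$. Apply Ekeland's principle with the norm $\eta(\|x\|+\|y\|)$, starting far along this sequence. We obtain $(x_1,y_1)$ with $\|x_1-y_1-z_1\|<\delta$ and $F(x_1,y_1)<\varepsilon$. In particular $\|x_1-y_1\|<2\varepsilon$, and (6) gives
$$\eta\|y_1\|-2k\varepsilon\le\Phi(x_1,y_1)+2\eta\|y_1\|<(1+k+\eta)\varepsilon .$$
For $\varepsilon$ small, $(x_1,y_1)$ is therefore interior to $Q'$ and (i) holds. Varying each variable separately, we get for small $w$
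$$f_1(x_1+w)-f_1(x_1)\ge m_K(w)-\eta\|w\|,$$
$$f_2(y_1+w)-f_2(y_1)\ge m_K(-w)-3\eta\|w\|.$$
This proves (ii). ∎

We close the section with a supply of dentable functions. For related stability properties of dentable maps, see [12].

**Proposition 2** *The following functions on $X^*$ are dentable:*

(a) *all functions uniformly continuous on bounded sets, if $X$ is Asplund;*

(b) *weak\* lsc convex functions that are bounded on bounded sets;*

(c) *$G\circ T^*$, where $T:Z\to X$ is a bounded operator between Banach spaces and $G$ is dentable on $Z^*$;*

(d) *$\Theta(G_1,\dots,G_n)$, where $\Theta:\mathbb R^n\to\mathbb R$ is continuous and each $G_i$ is dentable;*

(e) *limits of dentable functions, uniform on bounded sets.*

*Proof* Assertion (a) follows from the existence of slices of small diameter, and (e) is immediate. Fix $C\in\mathcal K$ and $\varepsilon>0$. For (c), the inverse image in $C$ of a slice of $T^*C$ is a slice of $C$.

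A function $G$ as in (b) is Lipschitz on bounded sets. The set $\{G\le\sup_CG-\varepsilon\}$ is convex and weak\* closed, and it misses a point of $C$. By separation it misses a slice of $C$. On that slice $G$ oscillates by at most $\varepsilon$.

For (d), start with $\delta_0=1$ and the lower support $L_0=C$ of $m_C$ at $0$. Theorem 1 gives, successively, lower supports $L_i\subset L_{i-1}+\frac12\delta_{i-1}B^*$ of $m_C$ on which $G_i$ oscillates by at most $\varepsilon$. At each step choose $0<\delta_i\le\delta_{i-1}/2$ so that $G_i$ oscillates by at most $2\varepsilon$ on $L_i+\delta_iB^*$. These enlarged sets decrease, and the last one contains a slice of $C$ by (S2). All the $G_i$ oscillate by at most $2\varepsilon$ on this slice. Since $\Theta$ is uniformly continuous on bounded sets, (d) follows. ∎

## 4 Hamilton–Jacobi equations

Let $H:X\times X^*\to\mathbb R$. We consider the following assumptions.

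- **(H1)** $H$ is bounded and uniformly continuous on $X\times RB^*$ for each $R>0$.
- **(H2)** $|H(x,p)-H(y,p)|\le\omega(\|x-y\|(1+\|p\|))$, where $\omega$ is continuous and nondecreasing and $\omega(0)=0$.
- **(H3)** $H(x,\cdot)$ is dentable for each $x\in X$.

By Proposition 2, the Hamiltonians (3) satisfy all three on every Banach space. For a nonempty open set $\Omega\subset X$ and $\lambda\ge0$, consider
$$\lambda u+H(x,Du)=0\quad\text{in }\Omega. \tag{7}$$

**Definition 4** An upper semicontinuous function $u:\Omega\to\mathbb R$ is a *subsolution* of (7) if
$$\lambda u(x)+\inf_{p\in K}H(x,p)\le0$$
for every $x\in\Omega$ and every upper support $K$ of $u$ at $x$. A lsc function $v:\Omega\to\mathbb R$ is a *supersolution* if
$$\lambda v(x)+\sup_{p\in K}H(x,p)\ge0$$
for every $x\in\Omega$ and every lower support $K$ of $v$ at $x$. A *solution* is a function with both properties.

*Remark 1* Under (H1), this definition is consistent with the usual ones.

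(i) A Gâteaux derivative at $x$ belongs to every support at $x$. So a continuous Gâteaux differentiable function satisfying (7) pointwise is a solution.

(ii) If $p$ is a Fréchet subgradient of $v$ at $x$, then $p+\varepsilon B^*$ is a lower support for every $\varepsilon>0$. So supersolutions are viscosity supersolutions in the sense of [7].

(iii) On an Asplund space the converse of (ii) holds. If $K$ is a lower support of $v$ at $x$, then $v-m_K(\cdot-x)$ has a local minimum at $x$. Fabian's fuzzy sum rule [10] gives, for each $\varepsilon>0$, a Fréchet subgradient of $v$ in $K+\varepsilon B^*$ at a point of $B_v(x,\varepsilon)$. One then lets $\varepsilon\to0$.

The corresponding statements hold for subsolutions.

For $u,v:\Omega\to\mathbb R$, put
$$M(u,v)=\lim_{\delta\to0^+}\sup\{u(y)-v(x):x,y\in\Omega,\ \|x-y\|\le\delta\}.$$
Define $N(u,v)$ in the same way, with the further requirement that $x$ or $y$ be at distance at most $\delta$ from $X\setminus\Omega$. Thus $N(u,v)=-\infty$ when $\Omega=X$.

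**Theorem 3** *Assume (H1)–(H3) and let $\gamma\in\mathbb R$. Let $u$ be a subsolution of (7) that is bounded above. Let $v$ be a supersolution of (7), with $H-\gamma$ in place of $H$, that is bounded below. If $N(u,v)<M(u,v)$, then*
$$\lambda M(u,v)+\gamma\le0 .$$

*Proof* **Step 1.** Write $M=M(u,v)$. The numbers
$$M_k=\sup_{x,y\in\Omega}\,[u(y)-v(x)-k\|x-y\|]$$
decrease to $M$ as $k\to\infty$. Let $k\ge1$ and $0<\eta<1$. Any $(x,y)$ with
$$u(y)-v(x)-2k\|x-y\|>M_{2k}-\eta \tag{8}$$
satisfies
$$k\|x-y\|\le M_k-M_{2k}+\eta,\qquad u(y)-v(x)>M-\eta. \tag{9}$$
Since $N(u,v)<M$, there is $\delta>0$ such that, for large $k$ and small $\eta$, all these points are interior to the closed set $\{\mathrm d_{X\setminus\Omega}\ge\delta\}^2$.

On this set apply Ekeland's principle to $v(x)-u(y)+2k\|x-y\|$. Use the norm $k\|x-y\|+\eta\|y\|$ and start from a point satisfying (8). The resulting point $(x_0,y_0)$ satisfies (8) and (9). It also satisfies (6) for $f_1=v$ and $f_2=-u$, with $3k$ in place of $k$.

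**Step 2.** Let $\mathcal S$ be the family of sets on which $H(x_0,\cdot)$ oscillates by at most $\eta$. It is a slicing family by (H3). Apply Proposition 1, after setting $f_1,f_2$ equal to $+\infty$ outside small closed balls around $x_0,y_0$. The points $x_1,y_1$ can be taken interior to these balls, as its proof shows.

We obtain $K\in\mathcal S$ such that $K'=K+3\eta B^*$ is a lower support of $v$ at $x_1$ and an upper support of $u$ at $y_1$. Moreover $u(y_1)-v(x_1)>M-2\eta$. Definition 4 gives
$$\lambda(M-2\eta)+\gamma\le\sup_{p,q\in K'}[H(x_1,p)-H(y_1,q)].$$
Let $\omega_k$ be a modulus of continuity of $H$ on $X\times(3k+4)B^*$ for the sum of the two norms. The right-hand side is at most
$$2\omega_k(4\eta)+\sup_{p,q\in K}[H(x_0,p)-H(y_0,q)].$$
On $K$ we have $1+\|q\|\le5k$. The choice of $\mathcal S$, together with (H2) and (9), therefore yields
$$\lambda(M-2\eta)+\gamma\le2\omega_k(4\eta)+\eta+\omega\big(5(M_k-M_{2k}+\eta)\big).$$
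Let $\eta\to0$ and then $k\to\infty$. ∎

We now state the main result.

**Theorem 4** *Let $X$ be any Banach space and let $H$ satisfy (H1)–(H3).*

(a) *The equation $u+H(x,Du)=0$ on $X$ has exactly one bounded solution, and this solution is uniformly continuous. Every bounded subsolution lies below every bounded supersolution.*

(b) *Let $u_0:X\to\mathbb R$ be bounded and uniformly continuous. Among the functions that are bounded and uniformly continuous on each strip $[0,T]\times X$, exactly one solves*
$$\partial_tu+H(x,D_xu)=0\ \text{ in }\ ]0,\infty[\times X,\qquad u(0,\cdot)=u_0 .$$

In (b), Definition 4 is applied on $\mathbb R\times X$ with $\lambda=0$ and the Hamiltonian $((t,x),(\tau,p))\mapsto\tau+H(x,p)$. This Hamiltonian satisfies (H1)–(H3) by Proposition 2. For existence we adapt Ishii's argument [13].

**Lemma 4** *Assume (H1). Let $\underline u\le\overline u$ be a continuous subsolution and a continuous supersolution of (7). Let $w$ be the supremum of all subsolutions lying below $\overline u$. Then $w$ is a subsolution and its lsc envelope $w_*$ is a supersolution.*

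*Proof* **Step 1.** Let $w^*$ be the upper semicontinuous envelope of $w$, and let $K$ be an upper support of $w^*$ at $x$. Choose subsolutions $u_n\le\overline u$ and points $x_n\to x$ with $u_n(x_n)\to w^*(x)$.

On a fixed closed ball around $x$, the functions $\sigma_K(\cdot-x)-u_n$ are at least $-w^*(x)$. Their values at $x_n$ are at most $-w^*(x)+\varepsilon_n^2$, for some $\varepsilon_n\to0^+$. Ekeland's principle with the norm $\varepsilon_n\|\cdot\|$ gives $z_n\to x$ such that $u_n(z_n)\to w^*(x)$ and, for large $n$, $K+\varepsilon_nB^*$ is an upper support of $u_n$ at $z_n$. By (H1),
$$\lambda w^*(x)+\inf_KH(x,\cdot)\le0.$$
Thus $w^*$ is a subsolution below $\overline u$, and so $w=w^*$.

**Step 2.** Suppose that $K$ is a lower support of $w_*$ at $x$ with $\lambda w_*(x)+\sup_KH(x,\cdot)<0$. Then $w_*(x)<\overline u(x)$, since otherwise $K$ would be a lower support of $\overline u$ violating Definition 4. Put
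$$\varphi(z)=w_*(x)+m_{K+\varepsilon B^*}(z-x)+\varepsilon r/2 .$$
The set $K+\varepsilon B^*$ is a lower support of $\varphi$ at every point, so it meets every upper support of $\varphi$ by (S1). For small $\varepsilon,r>0$, it follows from (H1) that $\varphi$ is a subsolution in $B(x,r)$. We may also assume that $\varphi<\overline u$ there, and that $\varphi<w_*$ where $r/2<\|z-x\|<r$.

The maximum of two subsolutions is a subsolution, because an upper support of the maximum is an upper support of a function attaining it. So the function equal to $\max(w,\varphi)$ in $B(x,r)$ and to $w$ elsewhere is a subsolution below $\overline u$. Hence $\varphi\le w$ in $B(x,r)$. By continuity $\varphi(x)\le w_*(x)$, which is false. ∎

*Proof (Theorem 4)* (a) For a bounded subsolution $u$ and a bounded supersolution $v$, Theorem 3 gives $M(u,v)\le0$. This proves comparison and uniqueness.

Let $c=\sup_X|H(\cdot,0)|$ and apply Lemma 4 to the constants $-c$ and $c$. Then $M(w,w_*)\le0$. Hence $w=w_*$, and $w$ is a uniformly continuous solution.

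(b) Let $u$ be a bounded subsolution and $v$ a bounded supersolution on $]0,T[\times X$, both tending uniformly to $u_0$ as $t\to0$. For $\theta>0$ put $v_\theta=v+\theta/(T-t)$.

If $K$ is a lower support of $v_\theta$ at $(t,x)$, then every enlargement of $K-(\theta(T-t)^{-2},0)$ by a ball of positive radius is a lower support of $v$. So $v_\theta$ satisfies the hypothesis of Theorem 3 with $\gamma=\theta/T^2>0$. Also $N(u,v_\theta)\le0$, by the uniform continuity of $u_0$ and the blow-up of $v_\theta$ at $T$. Since $\lambda=0$, Theorem 3 forces
$$M(u,v_\theta)\le0\qquad\forall\,\theta>0. \tag{10}$$
Letting $\theta\to0$ gives $u\le v$, and uniqueness follows.

For existence, choose $k_n$-Lipschitz functions $g_n$ with $|g_n-u_0|\le1/n$. Choose $c_n\ge n$ with $|H|\le c_n$ on $X\times k_nB^*$, and put
$$u_n^\pm(t,x)=g_n(x)\pm(1/n+c_nt).$$
The set $\{\pm c_n\}\times k_nB^*$ is both a lower and an upper support of $u_n^\pm$ at every point. By (S1), $u_n^-$ is a subsolution and $u_n^+$ is a supersolution.

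For $t>0$, the function $\overline u=\inf_nu_n^+$ is locally a finite minimum. It is therefore a continuous supersolution, and $u_n^-\le u_0\le\overline u$. Lemma 4 gives a function $w$ with
$$u_n^-\le w_*\le w\le u_n^+\qquad\for{\,}all\ n.$$
So $w$ and $w_*$ are bounded on strips and tend uniformly to $u_0$. Apply (10) to them and let $\theta\to0$. We find that $w=w_*$ and that $w$ is uniformly continuous on $]0,T/2]\times X$. As $T$ is arbitrary, $w$ is the required solution. ∎

## 5 Special classes of Hamiltonians and spaces

We first return to directional derivatives. Consider the Hamiltonian of a game with separated dynamics,
$$H(x,p)=-\inf_{a\in P(x)}\langle p,a\rangle-\sup_{b\in Q(x)}\langle p,b\rangle-\ell(x). \tag{11}$$
Here $P(x),Q(x)\subset X$ are nonempty convex sets, uniformly bounded and Lipschitz in $x$ for the Hausdorff distance. The function $\ell$ is bounded and uniformly continuous. No compactness is assumed. Conditions (H1) and (H2) are clear, and (H3) follows from Proposition 2(b),(d).

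**Theorem 5** *Let $X$ be any Banach space and let $H$ be given by (11). A continuous function $u$ solves $u+H(x,Du)=0$ on $X$ if and only if, for all $x\in X$,*
$$d^-u(x;P(x)+b)\le u(x)-\ell(x)\qquad\forall\,b\in Q(x), \tag{12}$$
$$d^-(-u)(x;a+Q(x))\le\ell(x)-u(x)\qquad\forall\,a\in P(x). \tag{13}$$
*In particular, exactly one bounded continuous function satisfies (12) and (13).*

*Proof* We show that (12) characterizes supersolutions. The statement for (13) follows on replacing $(u,\ell,P,Q)$ by $(-u,-\ell,Q,P)$. The last assertion then follows from Theorem 4.

**Step 1.** Let $u$ be a supersolution and suppose that
$$d^-u(x;P(x)+b)>\rho>u(x)-\ell(x)$$
for some $b\in Q(x)$. For small $\delta>0$, the set $E=P(x)+b+B[0,\delta]$ satisfies $r_{x+tE}(u)-u(x)>t\rho$ for all small $t>0$. Theorem 2 gives points $z$ arbitrarily close to $x$ and lower supports $K$ at $z$ with $m_K\ge\rho$ on $E$.

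For $z$ close to $x$ there is $b'\in Q(z)$ with $P(z)+b'\subset E$. Therefore
$$u(z)+\sup_KH(z,\cdot)\le u(z)-\rho-\ell(z).$$
The right-hand side is negative for $z$ close to $x$, a contradiction.

**Step 2.** Assume (12). Let $K$ be a lower support at $x$, let $0<\varepsilon<1$, and put $G(p)=\sup_{b\in Q(x)}\langle p,b\rangle$. Let $\mathcal S$ consist of the sets on which $\langle\cdot,b\rangle\ge G-\varepsilon$ for a single $b\in Q(x)$. This is a slicing family: for $C\in\mathcal K$, the set $\{p\in C:\langle p,b\rangle>\sup_CG-\varepsilon\}$ is nonempty for some $b\in Q(x)$.

Theorem 1 gives $z\in B_u(x,\varepsilon)$ and a lower support $L\subset K+\varepsilon B^*$ at $z$ that belongs to $\mathcal S$. Let $b$ be the corresponding vector, and choose $b'\in Q(z)$ with $\|b'-b\|=O(\varepsilon)$. By the support inequality and (12),
$$\inf_{p\in L,\ a\in P(z)}\langle p,a+b'\rangle\le d^-u(z;P(z)+b')\le u(z)-\ell(z).$$
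The sets $L$ remain bounded as $\varepsilon\to0$. Hence $u(x)+\sup_LH(x,\cdot)\ge-o(1)$. By (H1), $u(x)+\sup_KH(x,\cdot)\ge0$. ∎

Our last result determines the spaces on which (H3) can be omitted.

**Theorem 6** *The following assertions are equivalent.*

(a) *$X$ is an Asplund space.*

(b) *For every $H$ satisfying (H1) and (H2), the equation $u+H(x,Du)=0$ has exactly one bounded solution on $X$.*

(c) *For every bounded Lipschitz $H$, this equation has at most one bounded Lipschitz solution.*

We need the following consequence of a theorem of Stegall [16]. Let $Y$ be a separable Banach space with nonseparable dual. Then the unit ball of $Y^*$ contains a weak\* homeomorphic copy $\Delta$ of $\{0,1\}^{\mathbb N}$ such that, for every dyadic cylinder $U\subset\Delta$, there is $y_U\in Y$ with
$$\|y_U\|\le2,\qquad|\langle q,y_U\rangle-1_U(q)|\le\tfrac1{10}\quad\forall\,q\in\Delta. \tag{14}$$

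*Proof* Theorem 4 and Proposition 2(a) give (a)⇒(b), and (b)⇒(c) is clear. Suppose that $X$ is not Asplund. We construct a counterexample to (c).

**Step 1.** Choose a separable closed subspace $Y\subset X$ with nonseparable dual, and let $\pi:X^*\to Y^*$ be the restriction map. Let $\Delta_0,\Delta_1$ be the two cylinders of the first generation of $\Delta$.

By the Hahn–Banach theorem and Zorn's lemma, there are minimal weak\* compact sets $\Gamma_i\subset B^*$ with $\pi(\Gamma_i)=\Delta_i$. If $S$ is a slice of $\Gamma_i$, then $\pi(\Gamma_i\setminus S)$ is a proper compact subset of $\Delta_i$. So $\pi(S)$ has the cardinality $\mathfrak c$ of the continuum. Put
$$w=m_{\Gamma_0}-m_{\Gamma_1}.$$

We claim that, for every lower or upper support $L$ of $w$, the set $\pi(L)$ contains $\mathfrak c$ points at mutual distances at least $1/5$. By symmetry it suffices to treat lower supports.

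Let $C_1$ be the weak\* closed convex hull of $\Gamma_1$. By superadditivity of $m_{\Gamma_1}$, the set $L+C_1$ is a lower support of $m_{\Gamma_0}$. By (S2), each $q$ in some slice $S$ of $\Gamma_0$ can be written as
$$q=p_q+c_q+e_q,\qquad p_q\in L,\quad c_q\in C_1,\quad\|e_q\|\le\tfrac1{20}.$$
Let $q,q'\in S$ with $\pi q\ne\pi q'$. Take a cylinder $U\subset\Delta_0$ containing $\pi q$ but not $\pi q'$. By (14),
$$\langle p_q-p_{q'},y_U\rangle\ge\tfrac8{10}-\tfrac2{10}-\tfrac2{10}.$$
Hence $\|\pi p_q-\pi p_{q'}\|\ge1/5$, which proves the claim.

**Step 2.** Since $Y$ is separable, $Y^*$ has at most $\mathfrak c$ weak\* compact subsets. Well-order the distinct pairs $(\pi(L),\pm)$, with $L$ as in the claim, in order type at most $\mathfrak c$.

For each pair in turn, choose a point of $\pi(L)$ at distance at least $1/10$ from all earlier choices. This is possible because there are fewer than $\mathfrak c$ earlier choices, and each excludes at most one of the separated points of Step 1.

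Let $A_+$ and $A_-$ be the sets of points chosen with the two signs, and put
$$G(p)=\max\{-1,\ 1-20\,\mathrm d_{A_+}(\pi p)\}.$$
Then $G$ is bounded and $20$-Lipschitz. It takes both values $1$ and $-1$ on every lower or upper support of $w$.

**Step 3.** Let $\chi(x)=\max\{0,1-\|x\|\}$ and $\bar w=\max\{-2,\min\{2,w\}\}$, so that $\bar w=w$ on $B(0,1)$. The Hamiltonian
$$H(x,p)=\chi(x)G(p)-\bar w(x)$$
is bounded and Lipschitz. For $|\tau|\le1/40$ put $u_\tau=\bar w+\tau\chi$. Then
$$u_\tau(x)+H(x,p)=\chi(x)(\tau+G(p)),$$
which vanishes if $\|x\|\ge1$.

If $\|x\|<1$ and $L$ is a support of $u_\tau$ at $x$, then $L+|\tau|B^*$ is a support of $w$ of the same kind. Hence $\sup_LG\ge1/2$ and $\inf_LG\le-1/2$. Every $u_\tau$ is therefore a bounded Lipschitz solution, and (c) fails. ∎

*Remark 2* By Remark 1(ii), the functions $u_\tau$ are also viscosity solutions in the sense of [7]. Theorem 6 concerns the class of all Hamiltonians on a given space. It does not assert that (H3) is necessary for uniqueness for each individual Hamiltonian.
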